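# Constructive *Q*-Matrix Identifiability under an Unknown Ising Network of Item Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Identifiability theory for an unknown Q-matrix in cognitive diagnostic models (CDMs) rests on local independence. We replace this assumption by an unknown Ising network among the items. Its pairwise couplings are the same for all attribute profiles but are otherwise unrestricted, so every item may interact with every other. We assume that all profiles have positive probability and that item functions taking exactly two values are monotone. Among models with four pure items per attribute, the Q-matrix and the number of attributes are strictly and constructively identifiable. If each attribute is also measured by a fifth item, all parameters are identifiable, including the network. Among models with three pure items per attribute, all these quantities are generically identifiable for logistic main-effect or saturated items, given at least two attributes and no zero row in Q. None of the three counts can be lowered in general. The proofs use a reflected tensor unfolding, whose rank does not depend on the network, and a uniqueness theorem for five items. The result on the Q-matrix extends to ordinal responses with monotone adjacent-category logits.

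**Keywords:** Algebraic statistics; Cognitive diagnostic model; Identifiability; Ising model; Local dependence; Q-matrix; Tensor unfolding

## 1. Introduction

A cognitive diagnostic model explains the responses to $J$ items by $K$ binary attributes, and its Q-matrix records which attributes each item measures. Conditions for identifying an unknown Q-matrix have come from moment equations (Chen et al., 2015; Xu and Shang, 2018; Gu and Xu, 2021) and from three-way tensor decompositions (Fang et al., 2019; Culpepper, 2023). Gu (2026) introduced a third, constructive method. Outside the DINA and DINO models, it reads $K$ and $Q$ from the ranks of unfoldings of the response tensor when each attribute has two pure items. Lee and Gu (2025) and Lin and Xu (2026) relax the need for pure items. All these results assume local independence: the attributes account for all association between responses.

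Shared passages, similar wording and carry-over between questions violate this assumption. A standard remedy adds direct pairwise effects between items (Hagenaars, 1988), and Kang et al. (2017) added such an Ising network to CDMs. The enlarged model has two explanations for every association, and it is not clear that they can be separated. Indeed, every Ising model can be written as a model with continuous latent traits (Marsman et al., 2018).

Earlier identifiability results therefore restrict the dependence. Chandrasekaran et al. (2012) and Chen et al. (2018) separate continuous traits from a sparse network. Stanghellini and Vantaggi (2013) study local identifiability for one binary latent variable and a known graph, with interactions that may depend on the latent variable. Xu et al. (2024) treat a DINA model with known testlets.

We show that binary attributes can be separated from a network on which no restriction is placed. The table gives the number of pure items per attribute that suffices, when the true and the competing model both meet that count and the assumptions of Section 2.1.

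| Target | Identifiability | Pure items | With one fewer |
|---|---|---|---|
| $K$ and $Q$ | strict, constructive | 4 | can fail |
| $K$, $Q$ and all parameters | strict, constructive | 5 | can fail |
| $K$, $Q$ and all parameters | generic, under the conditions of Theorem 3 | 3 | can fail at every parameter value |

To our knowledge, these are the first such guarantees under an unknown and possibly complete dependence graph. The strict results cover tests that mix DINA, DINO, main-effect and saturated items, without knowledge of the item types.

When the graph is complete, no two groups of items are separated by the attributes and the remaining responses. The usual input to Kruskal's theorem is then missing, and so are the low-rank unfoldings of Gu (2026). We use two other tools. First, multiplying an unfolding entrywise by its own reflection reduces the network to a rescaling of rows and columns. Second, on five items measuring one attribute, the differences between two competing networks must alternate in sign around a cycle of length five, so they vanish.

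Section 2 sets up the model and these tools. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Unfolding Population Tensors under Local Dependence

### 2.1. Model Setup

Code the responses as $R_j\in\{-1,+1\}$. Let $A\in\{0,1\}^K$ be the attribute profile, with $p_\alpha=\mathbb P(A=\alpha)$. The model is

$$
\mathbb P(R=r\mid A=\alpha)=\frac1{Z(\alpha)}\exp\Big\{\sum_{j}\eta_j(\alpha)r_j+N(r)\Big\},\qquad N(r)=\sum_{i<j}\gamma_{ij}r_ir_j, \tag{1}
$$

where $Z(\alpha)$ is the normalizing constant. The *item functions* $\eta_j$ are real valued, and the *couplings* $\gamma_{ij}$ are arbitrary real numbers. We set $q_{jk}=1$ exactly when $\eta_j$ depends on $\alpha_k$. Thus $q_{jk}=1$ means that attribute $k$ affects item $j$ given all other attributes and responses.

When $\gamma=0$, the quantity $2\eta_j(\alpha)$ is the logit of a correct response. Hence (1) contains every locally independent binary CDM with response probabilities in $(0,1)$. The case $K=0$ is the Ising model.

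An item is *pure* for attribute $k$ if its row of $Q$ is the unit vector $e_k$. Let $P_k$ be the set of these items. An item is *two-valued* if $\eta_j$ takes exactly two values. Pure, DINA and DINO items are all two-valued.

**Definition 1.** The class $\mathcal M_m$ consists of the models (1), with any $K\ge0$, such that

1. $p_\alpha>0$ for all $\alpha$;
2. every two-valued item function is nondecreasing in $\alpha$;
3. $|P_k|\ge m$ for all $k$.

The sets $P_k$ are unknown. Item functions with three or more values are unrestricted.

**Remark 1.** A condition like the second is needed even when $\gamma=0$. If three groups of items measure $\alpha_1$, $\alpha_2$ and $\alpha_1+\alpha_2 \bmod 2$, then any two of these variables can serve as the attributes.

Each two-valued item in $\mathcal M_m$ can be written uniquely as $\eta_j=a_j+b_jf$, where $b_j>0$ and $f:\{0,1\}^K\to\{-1,+1\}$ is nonconstant and nondecreasing. We call $f$ the *gate* of the item. The items in $P_k$ are those with gate $2\alpha_k-1$.

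### 2.2. The Population Tensor

The population tensor $T(r)=\mathbb P(R=r)$ factors as

$$
T(r)=e^{N(r)}F(r),\qquad F(r)=\sum_\alpha\pi_\alpha e^{\eta(\alpha)\cdot r},\qquad \pi_\alpha=p_\alpha/Z(\alpha). \tag{2}
$$

Conversely, any $\eta$, $\gamma$ and positive $\pi$ define a model after $\pi$ is rescaled. The factor $F$ is proportional to the tensor of a locally independent CDM with the same $Q$.

For a set $S$ of items, write $r=(y,x)$, with $y$ the responses in $S$ and $x$ the others. The *unfolding* at $S$ is the matrix $[T(y,x)]_{y,x}$. A *slice on $S$* is the function $y\mapsto T(y,x)$ for one fixed $x$.

Suppose that all items in $S$ have the same gate $f$. Splitting the sum in (2) by the value of $f$ gives

$$
F(y,x)=e^{a\cdot y}\{F_+(x)e^{b\cdot y}+F_-(x)e^{-b\cdot y}\}=e^{a\cdot y}\,u(x)\cosh\{c(x)+b\cdot y\}, \tag{3}
$$

where $F_\pm>0$, $u=2\sqrt{F_+F_-}$ and $c=\frac12\log(F_+/F_-)$. This unfolding of $F$ has rank at most two, as in Gu (2026). The bound does not pass to $T$, because $N$ contains the cross terms $\gamma_{ih}y_ix_h$.

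### 2.3. Reflected Unfoldings

Define the *reflected unfolding* at $S$ by

$$
M_S=\big[\,T(y,x)\,T(-y,x)\,\big]_{y,x}.
$$

The cross terms are odd in $y$ and cancel in this product. The couplings inside $S$ rescale the rows, and those outside $S$ rescale the columns. Hence the rank of $M_S$ depends only on $F$. If the items in $S$ share a gate, then (3) gives

$$
F(y,x)F(-y,x)=\tfrac12u(x)^2\{\cosh 2c(x)+\cosh(2b\cdot y)\},
\qquad\text{so}\quad \operatorname{rank}M_S\le2. \tag{4}
$$

The cancellation resembles the removal of item effects in conditional inference for the Rasch (1960) model.

### 2.4. A Toy Example

Take one attribute and $n$ pure items. Then $T(y)=e^{g(y)}\cosh(c+b\cdot y)$ with $g$ *quadratic*, by which we always mean of degree at most two.

Let $n=3$ and $c=0$. The function $\log\cosh(b\cdot y)$ is even, and therefore quadratic, so the network can absorb the attribute entirely. This is the classical star–triangle transformation (Fisher, 1959). For $n=4$ and $c=0$, only one coefficient of higher degree remains, and it cannot determine four weights $b_i$.

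For $n=5$, suppose that two models give the same $T$. We will show that if the second has a larger coupling on some pair, then it has a smaller coupling on every disjoint pair, and conversely. Consecutive pairs in the cycle

$$
12,\quad 34,\quad 15,\quad 23,\quad 45,\quad 12 \tag{5}
$$

are disjoint, and the cycle has odd length. The two networks must therefore agree. In the general problem we must also find out which items are pure.

## 3. Identifiability Theory

### 3.1. Binary Responses

**Theorem 1.** *If two models in $\mathcal M_4$ have the same response distribution, then they have the same $K$, and the same $Q$ up to a column permutation. Both can be constructed from $T$ by Propositions 1–3.*

No parameter values are excluded. In the three propositions, $T$ comes from a model in $\mathcal M_4$.

**Definition 2.** A set $Y$ of four items is a *block* of $T$ if

$$
T(y,x)=e^{g(y,x)}u(x)\cosh\{c(x)+\beta\cdot y\} \tag{6}
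$$

for a quadratic $g$, a vector $\beta\in(0,\infty)^4$, and functions $u>0$ and $c$.

**Proposition 1.** *Four items form a block if and only if they are two-valued and have the same gate.*

Thus no network can make four other items look like measurements of one binary variable. Merging overlapping blocks yields disjoint *clusters*, one for each gate shared by at least four items. Every $P_k$ is a cluster. Four DINA items with the same row of $Q$ also lie in a cluster.

Call a block *isolated* if the function $c$ in (3) is constant.

**Proposition 2.** *Let $Y$ be a block.*

*(a) For $i\in Y$ and $h\notin Y$, any slice on $Y\cup\{h\}$ determines $\gamma_{ih}$.*

*(b) These five-item slices determine whether $Y$ is isolated. If it is not, they also determine the couplings within $Y$ and $(a_i,b_i)$ for $i\in Y$.*

*(c) If $Y$ is isolated, then $Y=P_k$ for an attribute $k$ that no other item measures. Moreover, $\pi_{\alpha+e_k}=e^{2c}\pi_\alpha$ whenever $\alpha_k=0$.*

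The proof also shows how to decide whether $Y$ is a block. The only nonlinear equations to be solved concern tables with at most 32 entries, whatever the values of $J$ and $K$.

Each isolated block supplies one attribute and its whole column of $Q$. Let $C_1,\dots,C_L$ be the other clusters, and choose two items $i_l,i_l'$ in each. All couplings that involve an item of these clusters are now known. Divide $T$ by the corresponding factors $e^{\gamma_{ij}r_ir_j}$, and call the result $T^\circ$. For disjoint sets $S$ and $D$, let $[T^\circ]_{S,D}$ be the matrix with rows indexed by $r_S$ and columns by $r_D$, with all other responses fixed at $+1$.

**Proposition 3.**

*(a) There is a unique largest set $\Lambda\subseteq\{1,\dots,L\}$ for which $[T^\circ]_{\{i_l:\,l\in\Lambda\},\{i_l':\,l\in\Lambda\}}$ is nonsingular. Its clusters are exactly the non-isolated sets $P_k$.*

*(b) Index the corresponding attributes by $\Lambda$. For $k\in\Lambda$ and an item $j$ that is not pure,*

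$$
\operatorname{rank}\,[T^\circ]_{\{j\}\cup\{i_l:\,l\in\Lambda\setminus\{k\}\},\ \{i'_l:\,l\in\Lambda\}}>2^{|\Lambda|-1}
\quad\Longleftrightarrow\quad q_{jk}=1.
$$

Part (b) is the certificate in Proposition 2 of Gu (2026), applied after the network has been removed.

We next determine exactly when the remaining parameters are identifiable. Call attribute $k$ *balanced* if only four items measure it and $\pi_{\alpha+e_k}=\pi_\alpha$ whenever $\alpha_k=0$.

**Theorem 2.** *The parameters $(\eta,\gamma,p)$ of a model in $\mathcal M_4$ are identifiable within $\mathcal M_4$, up to a permutation of attributes, if and only if no attribute is balanced. In that case they can be constructed from $T$. In particular, this holds if each attribute is measured by at least five items, four of them pure.*

For almost all parameter values, one pure item can be spared.

**Theorem 3.** *Let $Q$ have $K\ge2$ columns, no zero row, and at least three pure items per attribute. Let each $\eta_j$ range over a linear space of functions of the attributes in row $j$ that contains the constants and their main effects, with pure items increasing. Then, for Lebesgue almost every $(\eta,\gamma,p)$, every model in $\mathcal M_3$ with the same response distribution has the same $K$, $Q$ and parameters, up to a permutation of attributes.*

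Theorem 3 covers logistic main-effect items and saturated items. The competing model need not be generic. Its proof exploits dependence between attributes, which Gu (2022) showed to be helpful under local independence.

Theorem 2 already shows that four pure items do not always identify the parameters. The other two counts are also sharp.

**Proposition 4.**

*(a) For every $K\ge2$, there are two models in $\mathcal M_3$ with $K$ attributes and the same response distribution whose Q-matrices are not column permutations of each other.*

*(b) If $K\ge1$ and a model in $\mathcal M_2$ has $J=2K$, its parameters are not identifiable, even when $Q$ is known.*

### 3.2. Polytomous Responses

Let $R_j\in\{0,\dots,m_j\}$ with $m_j\ge1$, and suppose that

$$
\mathbb P(R=r\mid A=\alpha)\propto\exp\Big\{\sum_j\eta_j(r_j,\alpha)+\sum_{i<j}\gamma_{ij}(r_i,r_j)\Big\}, \tag{7}
$$

where the $\gamma_{ij}$ are arbitrary real tables. Set $q_{jk}=1$ when some adjacent-category logit $\eta_j(s,\alpha)-\eta_j(s-1,\alpha)$ depends on $\alpha_k$.

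**Theorem 4.** *Consider the models (7) with all $p_\alpha>0$, adjacent-category logits nondecreasing in $\alpha$, and at least four pure items per attribute. Within this class, $K$ and $Q$ are strictly and constructively identifiable up to a column permutation.*

## 4. Discussion

The construction has four steps. It finds the blocks, recovers and removes the couplings attached to them, selects the clusters that represent attributes, and reads the other rows of $Q$ from ranks. Doubling the two pure items of Gu (2026) thus pays for all $\binom J2$ unknown couplings. Taking $K=0$ in one of the two models also shows that no model in $\mathcal M_4$ with an attribute is an Ising model.

The counts are sharp as conditions on all designs. We do not claim that they are necessary for each individual Q-matrix. As in Gu (2026), competing models must also have the required pure items. The construction uses the population distribution, and we give no finite-sample guarantees.

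Two questions remain open. One is whether two pure items per attribute generically identify $Q$ alone, although they need not identify the network. The other concerns interactions of higher order and couplings that vary with the attributes. In both cases the cancellation in Section 2.3 no longer applies.

## Appendix

Section A proves the main results from two lemmas, which are proved in Section B.

Every function on $\{\pm1\}^n$ is a unique multilinear polynomial. We write $g_{de}$ for the coefficient of $y_dy_e$ in $g$. For a positive function $G$, the *odds ratio* of the pair $(d,e)$ is $G_{++}G_{--}/(G_{+-}G_{-+})$, where the subscripts give $(y_d,y_e)$. It is a function of the other coordinates. Multiplying $G$ by $e^g$, with $g$ quadratic, multiplies it by the constant $e^{4g_{de}}$.

## A. Proofs of the Main Results

**Lemma A.1.** *Let $G(y)=\cosh(c+\beta\cdot y)$.*

*(a) If $m$ entries of $\beta$ are nonzero, then $\beta\cdot y$ takes at least $m+1$ values.*

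*(b) If $\beta_d\beta_e\ne0$, the odds ratio of $(d,e)$ is a strictly monotone function of $|s|$, where $s=c+\sum_{i\ne d,e}\beta_iy_i$. It is decreasing when $\beta_d\beta_e>0$. In particular, it is nonconstant if $\beta$ has at least four nonzero entries.*

*(c) Put $\tau_i=\tanh\beta_i$. The coefficient of $\prod_{i\in S}y_i$ in $G$, divided by the constant coefficient, is $\prod_{i\in S}\tau_i$ for even $|S|$ and $\tanh c\prod_{i\in S}\tau_i$ for odd $|S|$.*

**Lemma A.2.** *Suppose that*

$$
\cosh(c'+\beta'\cdot y)=e^{g(y)}\cosh(c+\beta\cdot y)\quad\text{on }\{\pm1\}^n,
$$

*where $g$ is quadratic and $\beta_i,\beta_i'>0$ for $i=1,2,3$.*

*(a) If $\beta$ has at least four nonzero entries, then $\beta_e\neq0$ implies $\beta'_e\ne0$.*

*(b) If $n=5$ and all entries of $\beta$ are nonzero, then $(c',\beta')=(c,\beta)$ and $g=0$.*

*(c) The conclusion of (b) also holds if $n=4$, $c\ne0$, and all entries of $\beta$ are nonzero.*

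**Interpolation.** The following device is used repeatedly. Let $S$ be a set of items, and fix the responses to the non-pure items outside $S$. As the other responses $x$ outside $S$ vary,

$$
F(y,x)=\rho(x)\Phi(y,z),\qquad
\Phi(y,z)=\sum_\alpha\tilde\pi_\alpha z^\alpha e^{\eta_S(\alpha)\cdot y},\qquad
z_k=\exp\Big(2\sum_{i\in P_k\setminus S}b_ix_i\Big). \tag{A.1}
$$

Here $\rho>0$, $z^\alpha=\prod_kz_k^{\alpha_k}$, and the positive numbers $\tilde\pi_\alpha$ absorb the fixed responses. By Lemma A.1(a), $z$ ranges over a product grid with at least $|P_k\setminus S|+1$ values in coordinate $k$.

Suppose that a vector-valued polynomial has degree at most $d$ in each variable, and takes values in a linear subspace on a grid with $d+1$ values per coordinate. By Lagrange interpolation, all its coefficients lie in that subspace.

For $\mu\in\{0,1,2\}^K$, the coefficient of $z^\mu$ in $\Phi(y,z)\Phi(-y,z)$ is

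$$
\sum_{\alpha+\alpha'=\mu}\tilde\pi_\alpha\tilde\pi_{\alpha'}\cosh\big\{(\eta_S(\alpha)-\eta_S(\alpha'))\cdot y\big\}. \tag{A.2}
$$

### A.1. Proof of Proposition 1

The "if" part follows from (2) and (3). Conversely, let $Y$ be a block. Dividing (6) by $e^N$ and absorbing the terms in $x$ alone into $u$ gives

$$
F(y,x)=e^{g_Y(y)+y^\top Bx}\,u(x)\cosh\{c(x)+\beta\cdot y\}, \tag{A.3}
$$

for a quadratic $g_Y$ and a matrix $B$ with columns $B_h$.

**Case 1: $|Y\cap P_k|\le2$ for all $k$.** Put $\Gamma(y)=e^{g_Y(y)+g_Y(-y)}$ and $H(y)=\cosh(2\beta\cdot y)$. Define two spaces of functions of $y$:

$$
V=\Gamma\cdot\operatorname{span}\{1,H\},\qquad
W=\Gamma\cdot\operatorname{span}\{1,e^{2\beta\cdot y},e^{-2\beta\cdot y}\}.
$$

We have $2\cosh(c+s)\cosh(c'-s)=\cosh(c+c')+\cosh(c-c'+2s)$. So (A.3) gives, for all $x$ and $x'$,

$$
F(y,x)F(-y,x)\in V,\qquad e^{-y^\top B(x-x')}F(y,x)F(-y,x')\in W. \tag{A.4}
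$$

Use (A.1) with $S=Y$. Each $z_k$ takes at least three values, so every function (A.2) lies in $V$.

Call $\delta=\eta_Y(\alpha+e_k)-\eta_Y(\alpha)$, where $\alpha_k=0$, an *increment*. The choices $\mu=0$ and $\mu=2\alpha+e_k$ show that $V$ contains the constant $1$, and contains $\cosh(\delta\cdot y)$ for every increment $\delta$.

*Step 1: All increments with at least two nonzero entries equal $\pm v$, for one vector $v$ with four nonzero entries.*

Since $1\in V$, the function $1/\Gamma$ is affine in $H$. Every element of $V$ is thus a ratio of two affine functions of $H$, so it is either constant or an injective function of $H$. Changing one sign in $y=(1,1,1,1)$ strictly lowers $H$. Hence every nonconstant element of $V$ depends on all four coordinates.

If $\delta$ has at least two nonzero entries, then $\cosh(\delta\cdot y)$ is nonconstant, so all four entries are nonzero. Let $\delta'$ be another such increment, and put $\tau_i=\tanh\delta_i$ and $\tau_i'=\tanh\delta_i'$. Since $\dim V=2$, the nonconstant parts of $\cosh(\delta\cdot y)$ and $\cosh(\delta'\cdot y)$ are proportional. By Lemma A.1(c), there is $\lambda\neq0$ with

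$$
\tau_i\tau_j=\lambda\tau_i'\tau_j'\quad(i\ne j),\qquad \prod_i\tau_i=\lambda\prod_i\tau_i'.
$$

Hence $\lambda^2=\lambda$, so $\lambda=1$ and $\delta'=\pm\delta$.

*Step 2: No increment has exactly one nonzero entry.*

Suppose that the increment from $\alpha$ to $\alpha+e_k$ has the single nonzero entry $\delta_i$. Then $|Y\cap P_k|\le1$, so $P_k\setminus Y$ has at least three items. Choose $h$ among them. Let $x$ and $x'$ agree except that $x_h=+1$ and $x'_h=-1$. If $z$ corresponds to $x'$, then $x$ corresponds to the point $z^*$ obtained by multiplying $z_k$ by $w=e^{4b_h}>1$. By (A.4),

$$
E(y)\,\Phi(y,z^*)\,\Phi(-y,z)\in W,\qquad\text{where } E(y)=e^{-2B_h\cdot y}.
$$

Every coordinate of $z$ still takes at least three values, so all coefficients in $z$ lie in $W$. The constant coefficient gives $E\in W$. The coefficient of $z^{2\alpha+e_k}$ gives

$$
E(y)(we^{\delta_iy_i}+e^{-\delta_iy_i})=E(y)\{(w+1)\cosh\delta_i+(w-1)y_i\sinh\delta_i\}\in W.
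$$

It follows that $E(y)(1+y_i)$ is a nonzero element of $W$. It vanishes on the half-cube $y_i=-1$, where $\beta\cdot y$ takes at least four values. But a nonzero combination of $1$, $e^{2s}$ and $e^{-2s}$ has at most two real zeros. This is a contradiction.

*Step 3: The vector $\eta_Y$ takes exactly two values.*

If all increments were zero, then $\log F$ would be affine in $y$. By (A.3), $\log\cosh\{c(x)+\beta\cdot y\}$ would be quadratic in $y$, contrary to Lemma A.1(b). Therefore

$$
\eta_Y(\alpha)=\eta_Y(0)+n(\alpha)v
$$

for a nonconstant integer-valued function $n$, and $V=\operatorname{span}\{1,\cosh(v\cdot y)\}$.

Suppose that $|n(\alpha)-n(\alpha')|\ge2$ for some $\alpha,\alpha'$. For $\mu=\alpha+\alpha'$, the function (A.2) is $\sum_{m\ge0}w_m\cosh(m\,v\cdot y)$. Here all $w_m\ge0$, and $w_m>0$ for some $m\ge2$. Chebyshev polynomials of degree at least two are strictly convex on $[1,\infty)$, so this sum is a strictly convex function of $\cosh(v\cdot y)$.

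Now $v\cdot y$ takes at least five values, so $\cosh(v\cdot y)$ takes at least three. A strictly convex function cannot agree with an affine one at three points. The sum is therefore not in $V$, a contradiction.

Thus all four items are two-valued and induce the same partition of the profiles. Each is nondecreasing, so each takes its lower value on the part containing $\alpha=0$. They have the same gate.

**Case 2: $|Y\cap P_k|\ge3$ for some $k$.** Write $Y=\{1,2,3,j\}$ with $1,2,3\in P_k$. We suppose that $j\notin P_k$ and derive a contradiction.

Choose $h\in P_k\setminus Y$, and put $t=(y_1,y_2,y_3,x_h)$. Fix the remaining responses in $P_k$ and the responses to all non-pure items other than $j$. Let $x^\circ$ collect the responses to the pure items outside $P_k\cup\{j\}$. As in (A.1),

$$
F=\rho(x^\circ)e^{a\cdot t}\{\Phi_1(y_j,z)e^{b\cdot t}+\Phi_0(y_j,z)e^{-b\cdot t}\},\qquad
\Phi_m(y_j,z)=\sum_{\alpha:\,\alpha_k=m}\tilde\pi_\alpha e^{\eta_j(\alpha)y_j}\prod_{l\ne k}z_l^{\alpha_l}.
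$$

Define $\lambda_m(x^\circ)$ by $e^{2\lambda_m}=\Phi_m(+1,z)/\Phi_m(-1,z)$. For fixed $x^\circ$ and some $c_0$, the function $F$ is a constant multiple of

$$
\exp\{a\cdot t+\tfrac12(\lambda_1+\lambda_0)y_j\}\,\cosh\{c_0+b\cdot t+\tfrac12(\lambda_1-\lambda_0)y_j\}. \tag{A.5}
$$

Every function of the single sign $x_h$ is affine. So (A.3) also expresses this five-item table as the exponential of a quadratic times a hyperbolic cosine, with the positive weights $\beta$ on $Y$. By Lemma A.2(a), the weight of $y_j$ in (A.5) is nonzero. By Lemma A.2(b), the two expressions coincide.

Comparing the weights of $y_j$ gives $\lambda_1-\lambda_0=2\beta_j$. Comparing its coefficients in the exponents shows that $\lambda_1+\lambda_0$ is affine in $x^\circ$. Hence each $\lambda_m$ is affine in $x^\circ$.

Fix $m\in\{0,1\}$ and $l\ne k$. The set $P_l\setminus Y$ has at least three items. Changing one of them from $-1$ to $+1$ multiplies $z_l$ by some $w>1$, giving a point $z^*$, and changes $\lambda_m$ by a constant. Thus, for a constant $\kappa$,

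$$
\Phi_m(+1,z^*)\Phi_m(-1,z)=\kappa\,\Phi_m(-1,z^*)\Phi_m(+1,z)
$$

on a grid with at least three values per coordinate. This is therefore a polynomial identity.

Its constant coefficient gives $\kappa=1$. Take $\alpha$ with $\alpha_k=m$ and $\alpha_l=0$, and put $\delta=\eta_j(\alpha+e_l)-\eta_j(\alpha)$. The coefficient of $z_l\prod_{l'\ne k}z_{l'}^{2\alpha_{l'}}$ gives

$$
we^\delta+e^{-\delta}=we^{-\delta}+e^\delta,
$$

so $\delta=0$. Hence $\eta_j$ is constant on $\{\alpha_k=m\}$, with value $\lambda_m$. Since $\lambda_1-\lambda_0>0$, item $j$ is pure for $k$. This contradiction shows that $Y\subseteq P_k$. ∎

### A.2. Proof of Proposition 2

By (2) and (3), a slice on $Y\cup\{h\}$ has the form

$$
e^{g(y,x_h)}\cosh(c_0+b\cdot y+\beta_hx_h), \tag{A.6}
$$

where $g$ is quadratic and its coefficients of degree two are the true couplings.

Compare (A.6) with any other expression of this form that has positive weights on $Y$. By Lemma A.2(a), applied in both directions, the weight of $x_h$ vanishes in both or in neither. If it vanishes in neither, the expressions coincide by Lemma A.2(b). If it vanishes in both, the difference of the two exponents does not depend on $x_h$. In either case the coefficients of $y_ix_h$ agree, which proves (a).

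The function $c$ is constant exactly when $\beta_h=0$ for every $h$ and every slice. Otherwise some slice has a unique expression (A.6). That expression gives $b$, the couplings within $Y$, and the coefficient $a_i+\sum_{l\notin Y\cup\{h\}}\gamma_{il}x_l$ of $y_i$. Together with (a), it gives $a_i$. This proves (b).

For (c), we have $F_+(x)=e^{2c}F_-(x)$ for all $x$. Suppose that the gate of $Y$ is not of the form $2\alpha_k-1$. Then all pure items lie outside $Y$. Interpolation equates two nonzero multilinear polynomials in $z$ that have disjoint sets of monomials, which is impossible. So $Y\subseteq P_k$ for some $k$. Any further item of $P_k$ would make $c$ nonconstant, so $Y=P_k$.

Let $U$ be the set of non-pure items. Interpolation in the variables $z_l$, $l\ne k$, gives

$$
\pi_{\alpha+e_k}e^{\eta_U(\alpha+e_k)\cdot r_U}=e^{2c}\pi_\alpha e^{\eta_U(\alpha)\cdot r_U}
$$

for all $r_U$ and all $\alpha$ with $\alpha_k=0$. Taking logarithms and comparing coefficients proves (c). ∎

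*Deciding whether $Y$ is a block.* The comparison above applies to any representation (6). If some five-item slice containing $Y$ has no expression (A.6), then $Y$ is not a block. Otherwise one slice for each $h$ fixes the only possible cross terms, and we divide them out.

If some $\beta_h$ is nonzero, that slice also fixes $\beta$ and the nonconstant terms in $y$ alone, which we divide out as well. Then $Y$ is a block exactly when every column of the resulting unfolding is a positive combination of $e^{\beta\cdot y}$ and $e^{-\beta\cdot y}$. If all $\beta_h$ vanish, then $Y$ is a block exactly when the unfolding has rank one. For $J=4$, (6) is checked directly.

### A.3. Proofs of Proposition 3 and Theorem 1

Let $K^\circ$ be the number of attributes whose set $P_k$ is not an isolated block. By Proposition 2(c), all items outside the isolated blocks depend only on these attributes. Fixing responses and summing over the other attributes merely changes the positive weights of their $2^{K^\circ}$ profiles.

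(a) Let $f_l$ be the gate of $C_l$, and write $f_\Lambda=(f_l)_{l\in\Lambda}$. The couplings that remain in $T^\circ$ involve only fixed responses. The matrix in (a) therefore factors as $G\operatorname{diag}(\nu)G'^\top$. Here $G$ and $G'$ are Kronecker products of invertible $2\times2$ matrices, and $\nu_s>0$ if $s$ is a value of $f_\Lambda$, with $\nu_s=0$ otherwise.

The matrix is thus nonsingular exactly when $f_\Lambda$ maps onto $\{\pm1\}^\Lambda$. This requires $|\Lambda|\le K^\circ$, and the pure clusters attain the bound.

For any $\Lambda$ that attains it, $f_\Lambda$ is an order-preserving bijection between two copies of a finite Boolean cube. After the copies are identified, some power of this map is the identity, so its inverse also preserves order. An order automorphism of the cube permutes the unit vectors and preserves joins. It is therefore a permutation of coordinates, and $\Lambda$ consists of the pure clusters.

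(b) The remaining couplings of item $j$ only rescale rows. Apart from this scaling, the matrix is $G\operatorname{diag}(\nu)G'^\top$, with all $\nu_\alpha>0$ and $G'$ invertible. The row space of $G$ is spanned by the functions $\psi(\alpha_{-k})e^{\pm\eta_j(\alpha)}$, with $\psi$ arbitrary.

Each value of $\alpha_{-k}$ contributes two dimensions if $\eta_j$ changes with $\alpha_k$ at that value, and one dimension otherwise. The rank exceeds $2^{K^\circ-1}$ exactly when $q_{jk}=1$. ∎

Propositions 1–3 compute $K$ and the unordered columns of $Q$ from $T$ alone, for every model in $\mathcal M_4$ that generates $T$. This proves Theorem 1. ∎

### A.4. Proof of Theorem 2

Suppose that no attribute is balanced. Every isolated block then has $c\ne0$, so Lemma A.2(c) applies to a slice on it. Together with Proposition 2, this determines $(a_i,b_i)$ and all couplings of every pure item $i$.

Divide out these couplings. Let $U$ be the set of non-pure items and $N_U$ the part of $N$ within $U$. The $2^K$ known functions $\prod_{i\notin U}e^{\eta_i(\alpha)r_i}$ are linearly independent. Their coefficients

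$$
\pi_\alpha\exp\{\eta_U(\alpha)\cdot r_U+N_U(r_U)\}
$$

are therefore determined for all $r_U$. Their logarithms give $\pi_\alpha$, $\eta_U(\alpha)$ and $N_U$. Finally, $p_\alpha=\pi_\alpha Z(\alpha)$.

Now let attribute $k$ be balanced, so that (3) holds on $P_k$ with $c=0$. The even function $\log\cosh(b\cdot y)$ is a quadratic without linear terms plus $\chi(b)y_1y_2y_3y_4$, where $\chi$ is smooth and symmetric.

There is a positive $b'\ne b$ with $\chi(b')=\chi(b)$. If the entries of $b$ are not all equal, permute them. If they all equal $t$, note that

$$
\chi(t,t,t,t)=\tfrac18(\log\cosh4t-4\log\cosh2t)
$$

has derivative $\frac12(\tanh4t-2\tanh2t)<0$. The level set of $\chi$ through $b$ is then locally three-dimensional.

Replace $b$ by $b'$. The resulting quadratic difference can be absorbed into $N$ and the scale of $\pi$. This gives a different model in $\mathcal M_4$ with the same $T$. ∎

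### A.5. Proof of Theorem 3

We exclude the zero sets of finitely many real-analytic functions of $(\eta,\pi)$. Each zero set is invariant under rescaling $\pi$, and is null once the function is nonzero at one point. For fixed $(\eta,\gamma)$, the map from $p$ to normalized $\pi$ is a diffeomorphism of the open simplex. The excluded set is therefore also null in $(\eta,\gamma,p)$.

*Step 1: Generically, $\operatorname{rank}M_S\ge3$ for every triple $S$ not contained in one $P_k$.*

It suffices to find one parameter value with this rank. Assign to each item of $S$ an attribute that it measures, so that the three attributes are not all equal. Give the item the function $2\alpha_k-1$ of its assigned attribute $k$. Do the same for all other pure items, and set the remaining item functions to zero.

Suppose first that the assigned attributes are distinct, say $1,2,3$. Every $z_k$ in (A.1) takes at least three values. The column space of $[F(y,x)F(-y,x)]$ therefore contains all functions (A.2). Choose $\pi$ with $\pi_0\pi_{e_1+e_l}\ne\pi_{e_1}\pi_{e_l}$ for $l=2,3$. The choices $\mu=0$, $e_1+e_2$ and $e_1+e_3$ then show that this space contains $1$, $y_1y_2$ and $y_1y_3$.

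Suppose instead that the assigned attributes are $1,1,2$. Then $z_1$ takes at least two values, and we can interpolate in the other variables. Put $s=y_1+y_2$ and

$$
\phi_m(s)=\pi_{me_2}e^{-s}+\pi_{e_1+me_2}z_1e^s,\qquad m=0,1.
$$

The constant coefficient in $(z_2,\dots,z_K)$ is

$$
\phi_0(s)\phi_0(-s)=\pi_0^2+\pi_{e_1}^2z_1^2+2\pi_0\pi_{e_1}z_1\cosh2s.
$$

When $\pi_{e_1}/\pi_0$ is small, two values of $z_1$ give two independent functions. Neither depends on $y_3$. The coefficient of $z_2$ is

$$
e^{2y_3}\phi_1(s)\phi_0(-s)+e^{-2y_3}\phi_0(s)\phi_1(-s).
$$

Its part that is odd in $y_3$ is a nonzero multiple of $(\pi_0\pi_{e_1+e_2}-\pi_{e_1}\pi_{e_2})\,y_3\sinh2s$. For suitable $\pi$, this gives a third independent function.

*Step 2: Generically, pure triples have unique representations.*

Let $S\subseteq P_k$ be a triple, and let $h\notin S$. Such an item exists because $K\ge2$. With all other responses at $+1$, the slice on $S\cup\{h\}$ has the form (A.6), now with three coordinates in $y$.

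Generically $c_0\ne0$, since rescaling $\pi$ on $\{\alpha_k=1\}$ shifts $c_0$. Generically $\beta_h\neq0$ as well. To see this, let $\eta_h=2\alpha_l-1$ for an attribute $l$ that $h$ measures. If $l=k$, then $\beta_h=1$. If $l\ne k$, take $\pi_\alpha\propto e^{\alpha_k\alpha_l}$ and set the other non-pure item functions to zero. Then $F_+/F_-$ changes with $x_h$.

Hence Lemma A.2(c) applies to all these slices.

*Step 3: Comparison with a competing model.*

Let a primed model in $\mathcal M_3$ give the same $T$. By (4) and Step 1, each $P'_l$ is contained in some $P_{\varphi(l)}$. By Step 2, every item of $P_l'$ has the same $b_i$ and the same couplings in both models. The linear terms of the slices then show that it has the same $a_i$.

Let $I$ contain one item from each $P'_l$, and let $U$ be its complement. Divide out the couplings that involve $I$. Comparing coefficients of the linearly independent functions $e^{\eta'_I(\alpha')\cdot r_I}$ gives, for every $\alpha'$,

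$$
\pi'_{\alpha'}e^{\eta'_U(\alpha')\cdot r_U+N_U'(r_U)}
=e^{N_U(r_U)}\sum_{\alpha:\ \alpha_{\varphi(l)}=\alpha'_l\ \forall l}\pi_\alpha e^{\eta_U(\alpha)\cdot r_U}. \tag{A.7}
$$

The left side is positive, so no sum is empty. Hence $\varphi$ is injective.

Suppose that some $k$ is not in the image of $\varphi$. Take $\alpha'=0$, choose a triple in $P_k$, and fix the other responses at $+1$. Then (A.7) says that $\log\cosh(c+b\cdot y)$ is quadratic on this triple, for a number $c$ computed from the true parameters. By Lemma A.1(b), $|c+b_3|=|c-b_3|$, so $c=0$.

There are finitely many choices of $I$ and of the triple. For each of them, rescaling $\pi$ on $\{\alpha_k=1\}$ shifts $c$. Thus $c\ne0$ generically, and $\varphi$ is a bijection.

Each sum in (A.7) now has one term. Taking logarithms shows that all remaining parameters agree. ∎

### A.6. Proof of Proposition 4

(a) Partition $3K$ items into $K$ triples. Give the items of triple $k$ the function $2\alpha_k-1$, and let $\pi$ be constant. Then $F$ is proportional to a product of factors $\cosh(y_1+y_2+y_3)$, one for each triple.

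The logarithm of each factor is even, so it is quadratic with no linear terms. We may therefore choose $N$ so that $e^NF$ is constant. Every partition then produces the uniform distribution. Different partitions give Q-matrices that are not column permutations of each other.

(b) Let $P_1=\{1,2\}$. Let $E_0$ and $E_1$ be the rank-one $2\times2$ matrices $e^{\eta_1y_1+\eta_2y_2}$ at $\alpha_1=0$ and $\alpha_1=1$. Since both items are nonconstant, $\det(sE_0+tE_1)$ is a nonzero multiple of $st$ and has simple roots.

For small $\varepsilon$, the span of $e^{\varepsilon y_1y_2}E_0$ and $e^{\varepsilon y_1y_2}E_1$ therefore has a basis of positive rank-one matrices close to $E_0$ and $E_1$. No other item depends on $\alpha_1$. Expanding in this basis writes $e^{\varepsilon y_1y_2}F$ as a sum of the form in (2), with the same $Q$ and with item functions and weights close to the original ones. The weights remain positive and the items remain increasing.

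With $\gamma_{12}$ replaced by $\gamma_{12}-\varepsilon$, this model gives the same $T$. ∎

### A.7. Proof of Theorem 4

Restrict each response to its lowest and highest categories, code them as $-1$ and $+1$, and renormalize. Each table $\gamma_{ij}$ becomes a quadratic in two signs. The restricted tensor thus has the form (2), with item functions

$$
\tfrac12\{\eta_j(m_j,\alpha)-\eta_j(0,\alpha)\}+\text{constant}.
$$

The difference in braces is the sum of the adjacent-category logits, all of which are nondecreasing. It is therefore nondecreasing, and it depends on $\alpha_k$ exactly when one of them does. The restricted model lies in $\mathcal M_4$ and has the same $Q$, so Theorem 1 applies. ∎

## B. Proofs of Supporting Results

### B.1. Proof of Lemma A.1

For (a), start at a minimizer of $\beta\cdot y$. Change the signs of the $m$ relevant coordinates one at a time. Each change strictly increases the value.

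For (b), the odds ratio is

$$
\frac{\cosh2s+D_+}{\cosh2s+D_-},\qquad D_\pm=\cosh2(\beta_d\pm\beta_e).
$$

The difference $D_+-D_-=2\sinh2\beta_d\sinh2\beta_e$ has the sign of $\beta_d\beta_e$, which gives the monotonicity. If two further entries of $\beta$ are nonzero, then $s$ takes at least three values, so $|s|$ takes at least two.

For (c), expand $e^{\pm\beta\cdot y}=\prod_i\cosh\beta_i\,(1\pm\tau_iy_i)$. ∎

### B.2. Proof of Lemma A.2

Write $G=\cosh(c+\beta\cdot y)$ and $G'=\cosh(c'+\beta'\cdot y)$, so that $G'=e^gG$.

(a) Suppose that $\beta_e\ne0=\beta'_e$, and choose $d\ne e$ with $\beta_d\ne0$. The odds ratio of $(d,e)$ in $G'$ equals one, so the odds ratio in $G$ is constant. This contradicts Lemma A.1(b).

(b) By (a), all entries of $\beta'$ are nonzero.

*The signs of $\beta$ and $\beta'$ agree.* The odds ratios of $(1,2)$ in $G$ and $G'$ are proportional. By Lemma A.1(b), the functions $|c+\sum_{i\ge3}\beta_iy_i|$ and $|c'+\sum_{i\ge3}\beta'_iy_i|$ have the same maximizers. A maximizer of the first is $\pm(\operatorname{sign}\beta_i)_{i\ge3}$, and likewise for the second. Since $\beta_3,\beta_3'>0$, the signs agree. After reversing $y_4$ or $y_5$ if necessary, all weights are positive.

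*The coefficients of $g$ alternate in sign.* Fix a pair $(d,e)$, and let $g_0$ collect the terms of $g$ that involve neither coordinate. The determinant

$$
G'_{++}G'_{--}-G'_{+-}G'_{-+}=\sinh2\beta_d'\sinh2\beta_e'
$$

is a positive constant. Compute it again from $G'=e^gG$, with $s$ and $D_\pm$ as in Lemma A.1 and its proof. This gives

$$
\sinh2\beta_d'\sinh2\beta_e'\;e^{-2g_0}
=\sinh(2g_{de})\cosh2s+\tfrac12\big(e^{2g_{de}}D_+-e^{-2g_{de}}D_-\big). \tag{B.1}
$$

If $g_{de}=0$, the right side is constant, so $g_0$ is constant.

If $g_{de}>0$, the right side is a positive combination of $e^{2s}$, $1$ and $e^{-2s}$, because $D_+>D_-$. Its logarithm $\psi(s)$ is strictly convex. For any pair $(i,j)$ disjoint from $(d,e)$ and any real $t$,

$$
\psi(t+\beta_i+\beta_j)+\psi(t-\beta_i-\beta_j)>\psi(t+\beta_i-\beta_j)+\psi(t-\beta_i+\beta_j).
$$

By (B.1), this implies $g_{ij}<0$.

If $g_{de}<0$, exchange $G$ and $G'$, which replaces $g$ by $-g$. The same argument gives $g_{ij}>0$.

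In all cases, $\operatorname{sign}g_{ij}=-\operatorname{sign}g_{de}$ for disjoint pairs. Following the odd cycle (5) gives $g_{12}=0$, and by symmetry every $g_{de}$ is zero.

*Conclusion.* Now (B.1) shows that $g_0$ is constant for every pair, so $g$ has no linear terms either. Thus $G'$ is a constant multiple of $G$. By Lemma A.1(c),

$$
\tau_i\tau_j=\tau_i'\tau_j'\quad(i\ne j),\qquad \tau_i\tanh c=\tau_i'\tanh c'.
$$

All $\tau_i$ and $\tau_i'$ are positive, so $\beta=\beta'$ and $c=c'$. Hence $g=0$.

(c) Introduce a fifth sign $y_5$, and substitute $y_5y$ for $y$. Then $\cosh(c+\beta\cdot y)$ becomes $\cosh(\beta\cdot y+cy_5)$, and likewise for the primed parameters. The function $g(y_5y)$ is still quadratic, because $y_5^2=1$. Part (b) now applies with fifth weight $c$. ∎
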